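# On Consistency of Chained-Equations Imputation with Selected Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation by chained equations is a standard method for learning from incomplete data. It fits one regression per column, often on a selected subset of the other columns. Such selection is commonly regarded as harmless when every regression is correctly specified. How much missing data the method can then tolerate has not been determined.

We answer this question for Gaussian data and linear regressions. Let $q_r$ be the share of incomplete rows, $q_c$ the largest missing share of a column, and $\lambda$ the smallest eigenvalue of the normalized precision matrix. We obtain three results. 1) When the matrix of absolute partial correlations has bounded norm and $q_rq_c\le c\lambda$, the algorithm started near the truth is consistent at the parametric rate. The constant $c$ does not depend on the dimension, the missingness patterns or the predictor sets. 2) This threshold is sharp up to an absolute constant, even when the algorithm starts at the true missing values. 3) The failure can be permanent. In an example with four variables, compatible regressions and an arbitrarily small share of data missing completely at random, dropping one irrelevant predictor makes the stationary imputations overestimate a variance by any prescribed factor.

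## I. INTRODUCTION

Imputation replaces the missing entries of a data set by simulated values, so that methods designed for complete data can be applied [2]. It is usually justified by assuming that the data are *missing at random* (MAR), meaning that the probability of a missingness pattern depends only on the entries which that pattern leaves observed [1]. If this probability does not depend on the data at all, the data are *missing completely at random* (MCAR).

This article concerns imputation by chained equations [3], [4], a close relative of dependency networks [5]. The data have $n$ rows and $d$ columns. The user chooses a predictor set $\mathcal N_j\subseteq\{1,\dots,d\}\setminus\{j\}$ for each column and fills the missing entries with initial values. A *sweep* then performs the following step for $j=1,\dots,d$, skipping fully observed columns.

Regress column $j$ on an intercept and the current columns in $\mathcal N_j$, using the $n_j$ rows in which column $j$ is observed. Let $\mathbf D$, $\hat\beta$ and RSS be the design matrix, the least squares estimate and the residual sum of squares. Draw

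$$\sigma^2=\mathrm{RSS}/\chi^2,\qquad \beta=\hat\beta+\sigma(\mathbf D^T\mathbf D)^{-1/2}g,\tag{1}$$

where $\chi^2$ is chi-squared with $n_j-|\mathcal N_j|-1$ degrees of freedom and $g$ is a standard normal vector. Replace each missing entry of column $j$ by its prediction under $\beta$ plus $\sigma\eta$, with $\eta$ standard normal. All draws are independent. This is the usual Bayesian normal imputation [2], [4].

**Remark 1.** The predictor sets are *valid* if each regression contains the true conditional law of its column given all the other columns. For Gaussian data with covariance $\Sigma$, this means that $(\Sigma^{-1})_{jk}=0$ for $k\notin\mathcal N_j\cup\{j\}$. If the relation $k\in\mathcal N_j$ is symmetric, the regressions are the conditionals of one Gaussian graphical model, and hence are *compatible* in the sense of [6]. Our counterexamples are both valid and compatible.

Several theoretical properties of the method are known; see [13] for a review. References [6], [7] gave conditions under which it agrees with Bayesian imputation from a joint model. Linear regressions on all the other columns are the basic example. Reference [6] also gave a consistency theorem for valid models under additional regularity conditions. That theorem is often summarized as saying that correct specification is enough [8]. Reference [9] studied convergence when each row has at most one missing entry. Reference [10] gave examples of divergence for incompatible conditionals with fixed parameters. Reference [11] proved that the conditionals are identified under MAR, and pointed out that this leaves open how estimation errors propagate through the iterations. Reference [12] gave conditions for convergence at the population level with nonparametric conditionals.

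These results do not settle a basic question: *with valid predictor sets and general missingness patterns, how much data can be missing before the algorithm ceases to be consistent?* We show that there is a limit even under MCAR, and we find its exact order.

Our approach treats the algorithm as a feedback loop. Errors in the regressions perturb the imputed rows, which are then used to fit other regressions. We describe the first half of the loop by orthogonal projections, as in the analysis of Gaussian Gibbs samplers [14], and close the loop by a small-gain argument [15]. Bounding the feedback through unobserved values by their share of the sample is also the technique of [16] for label propagation. Our lower bounds use the principle that noise drives a recursion away from an unstable point; see [17].

Section II states the results. Section III explains the mechanism in a toy example, and Section IV contains the proofs.

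## II. MAIN RESULTS

Let the rows be independent copies of $(X,S)$, where $X\sim N(\mu,\Sigma)$ with $\Sigma$ nonsingular, and $S\subseteq\{1,\dots,d\}$ is the set of missing columns. We assume MAR: the conditional probability $\pi_S(x)$ of pattern $S$ given $X=x$ does not depend on $(x_j)_{j\in S}$. The distribution is fixed and $n\to\infty$. Define

$$w_S=\sup_x\pi_S(x),\qquad q_r=\sum_{S\ne\emptyset}w_S,\qquad q_c=\max_j\sum_{S\ni j}w_S .$$

Under MCAR, $q_r$ is the probability that a row is incomplete, and $q_c$ is the largest probability that a given column is missing.

Let $G$ be $\Sigma^{-1}$ rescaled to have unit diagonal. Let $\lambda$ be its smallest eigenvalue, and let $\Lambda$ be the operator norm of the matrix $(|G_{jk}|)$. Then $0<\lambda\le1\le\Lambda$. A small $\lambda$ indicates collinearity, while $\Lambda$ is at most one plus the maximum degree of the conditional independence graph.

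To measure the quality of an imputation, whiten each row:

$$\xi=\big(1,\ \Sigma^{-1/2}(X-\mu)\big)\in\mathbb R^{d+1}.$$

Let $M_S=n^{-1}\sum\xi_i\xi_i^T$, where the sum is over the completed rows with pattern $S$. Let $M_S^{\rm true}$ be the same matrix computed from the true values, and put $\Delta_S=M_S-M_S^{\rm true}$. We write $\Delta^t$ for the collection of these matrices after $t$ sweeps, and $\|\Delta\|^2=\sum_S\|\Delta_S\|_F^2$. If $\|\Delta^t\|\to0$ in probability, then the completed-data estimates of $\mu$ and $\Sigma$ are consistent.

**Theorem II.1.** *Suppose that the predictor sets are valid and*

$$q_r\,q_c\le\frac{\lambda}{1200\,\Lambda^3}.\tag{2}$$

*There are $h,c,K>0$, depending only on $\Sigma$, with the following property. If $\mathbb P(\|\Delta^0\|\le h)\to1$, $T_n\ge2$ and $\log T_n=o(n)$, then uniformly in $t\le T_n$,*

$$\|\Delta^t\|\le Ke^{-ct}\|\Delta^0\|+O_P\Big(\sqrt{(\log T_n)/n}\Big).$$

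*At any single sweep $t=t_n\le T_n$, the last term is $O_P(n^{-1/2})$.*

Condition (2) does not involve $d$ and does not require any complete rows. The theorem is local, in that it assumes a good start. The true missing values qualify, and so do draws from any consistent Gaussian fit. Mean imputation gives $\|\Delta^0\|\le K_\Sigma q_r+o_P(1)$, so it qualifies when $q_r$ is below a constant depending on $\Sigma$.

The next theorem shows that the order of (2) cannot be improved.

**Theorem II.2.** *For every $s\in(0,1/2]$ and every integer $m\ge2$, there are a Gaussian law, an MCAR mechanism and valid compatible predictor sets with*

$$q_r=s,\qquad q_c=s/m,\qquad \Lambda\le3,\qquad q_rq_c\le325\lambda,$$

*for which the following holds. For some $h,K>0$, the algorithm started at the true missing values satisfies*

$$\mathbb P\Big(\max_{t\le K\log n}\|\Delta^t\|>h\Big)\to1 .$$

Thus, for bounded $\Lambda$, the worst-case threshold is $q_rq_c\asymp\lambda$. If the missing values are confined to a few columns, the tolerable missing rate has order $\sqrt\lambda$. If they are spread so that a constant share of the rows is incomplete, the tolerable rate per column has order $\lambda$.

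One might hope that the departure from the truth is temporary. We now show that it need not be. Fix $\kappa>3$ and a small $p>0$, and put $\varphi=p^2/\kappa$. Let $Y,U,V,Z$ be independent standard normal variables, and let

$$X_1=Y,\qquad X_2=Y+U,\qquad X_3=X_2+\varphi(V-Y),\qquad X_4=Z.\tag{3}$$

Independently of $X$, the patterns $A=\{2,3\}$ and $B=\{1\}$ each have probability $p/(1+p)$. All other rows are complete. The regressions for $X_1$ and $X_2$ use all the other columns. The regression for $X_3$ omits $X_4$, which is independent of everything else. Let $v_t$ be the sample variance of the completed second column after $t$ sweeps. The true variance is $2$.

**Theorem II.3.** *There are $C,p_0>0$, depending only on $\kappa$, such that for each $p\le p_0$ the following holds for some $K$. For any initial imputations bounded by $n$ in absolute value,*

$$\sup_{t\ge K\log n}\mathbb P\Big(\Big|v_t-\frac{\kappa+1}{2}\Big|>C\sqrt p\Big)\to0 .$$

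*With probability tending to one over the data, the chain of imputations is geometrically ergodic. The displayed conclusion also holds for a draw from its stationary distribution.*

We may take $\kappa$ arbitrarily large and then $p$ arbitrarily small. Therefore validity, compatibility, MCAR, geometric ergodicity and a small missing share do not together imply consistency. Any general consistency theorem of the kind in [6] needs a further hypothesis that excludes (3).

## III. A TOY EXAMPLE

Let $X_1,X_2$ be standard normal with correlation $\rho$ close to one, and let $Z$ be independent of both. Put $b=\sqrt{1-\rho^2}$. Here $\lambda=1-\rho$, so $b\asymp\sqrt\lambda$. Suppose that in the training rows $X_1$ has been shifted by $b\gamma Z$, which is an error of size $\gamma$ in whitened units. Consider a row in which both $X_1$ and $X_2$ are missing.

If both regressions use $Z$, the updates are

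$$X_1\leftarrow\rho X_2+b\gamma Z+b\eta,\qquad X_2\leftarrow\rho(X_1-b\gamma Z)+b\eta'.$$

The second regression compensates for the first, and the coefficient of $Z$ in the imputed $X_1$ tends to $b\gamma$.

If the second regression omits $Z$, as the true model permits, its update becomes $X_2\leftarrow\rho X_1+b\eta'$. The coefficient now obeys $a\leftarrow\rho^2a+b\gamma$ and tends to $\gamma/b$. The error has been amplified by a factor of order $\lambda^{-1/2}$.

Such rows are training data for the other columns, so the error can return. The proofs below show that the dilution around this loop is, in the worst case, a factor of order $\sqrt{q_rq_c}$.

## IV. PROOF OF THE MAIN THEOREMS

Throughout, $K$ denotes a constant independent of $n$ and $t$, whose value may change from line to line. The $\sigma$-field $\mathcal F_t$ contains the true data, the patterns, the initial values and the first $t$ sweeps.

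### A. Linearization of a sweep

Let $e_j$ be the unit vector along which $\xi$ moves when $X_j$ increases, and let $P_j=I-e_je_j^T$. Then $e_j^Te_k=G_{jk}$, and $e_j^T\xi$ is the standardized residual of $X_j$ given the other columns. The affine functions of the predictors in $\mathcal N_j$ are the functions $\theta^T\xi$ with $\theta$ in a subspace $\mathcal L_j\perp e_j$.

By validity and the affine equivariance of (1), step $j$ is equivalent to regressing $e_j^T\xi$ on these functions. It then replaces each row that misses column $j$ by

$$\xi^+=P_j\xi+e_j(\theta^T\xi+\sigma\eta).\tag{4}$$

Let $P_S$ be the projection onto the orthogonal complement of $\{e_j:j\in S\}$. Observed entries never change, so

$$P_S\Delta_SP_S=0.\tag{5}$$

We regard $\Delta$ as an element of the linear space of collections of symmetric matrices satisfying (5). In particular, $\Delta_\emptyset=0$.

Put $M_S^*=\mathbb E[\pi_S(X)\xi\xi^T]$ under the true law, so that $0\preceq M_S^*\preceq w_SI$. For $j\in S$, the residual $e_j^T\xi$ is independent of $(P_j\xi,\pi_S(X))$. Hence $M_S^*e_j=\mathbb P(S)e_j$. The population training matrix

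$$C_j^*=\sum_{S\not\ni j}M_S^*=I-\sum_{S\ni j}M_S^*$$

therefore satisfies $C_j^*\succeq(1-q_c)I$ and $C_j^*e_j=\mathbb P(j\text{ observed})e_j$.

In all three theorems $q_c\le1/2$. Let $\Gamma_j$ be the inverse of the compression of $C_j^*$ to $\mathcal L_j\oplus\mathbb Re_j$, extended by zero on the orthogonal complement. Then $\|\Gamma_j\|\le2$.

We next collect the random errors. Let $\delta=\sum_S\|M_S^{\rm true}-M_S^*\|_F$. At a given step, let $\eta_S$ be the noise vector for the $n_S$ rows with pattern $S$. Let $\bar\eta_S$ be its projection onto the span of the intercept and the $d$ columns on those rows, taken just before the step. For sweep $t$, define

$$\varepsilon_t=\frac1{\sqrt n}+\delta+\sum_j\bigg[\Big|\frac{n_j}{\chi^2}-1\Big|+\frac{|g|}{\sqrt n}+\sum_{S\ni j}\Big(\frac{\big||\eta_S|^2-n_S\big|}{n}+\frac{|\bar\eta_S|}{\sqrt n}\Big)\bigg],$$

where each summand uses the draws of step $j$. If $\delta\le1/6$, then every $n_j\ge n/3$. The projections have rank at most $d+1$. Standard chi-squared bounds then give, for large $n$ and $0<u\le1$,

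$$\mathbb E[(\varepsilon_t-\delta)^2\mid\mathcal F_{t-1}]\le K/n,\qquad \mathbb P(\varepsilon_t-\delta>u\mid\mathcal F_{t-1})\le Ke^{-nu^2/K}.\tag{6}$$

By Bernstein's inequality, $\delta$ satisfies the same two bounds unconditionally.

Define the *linearized step* $j$ as follows. Put $y_j=\sum_{S\not\ni j}\Delta_Se_j$, and for every $S\ni j$ set

$$P_j\Delta_S^+P_j=P_j\Delta_SP_j,\qquad \Delta_S^+e_j=M_S^*\Gamma_jy_j.\tag{7}$$

These equations determine the symmetric matrix $\Delta_S^+$ and preserve (5). Let $J$ be the composition of the $d$ linearized steps.

**Lemma IV.1.** *There are $h_0,K>0$, depending only on $d$, such that $\|\Delta^{t-1}\|+\varepsilon_t\le h_0$ implies*

$$\|\Delta^t-J\Delta^{t-1}\|\le K\big(\|\Delta^{t-1}\|^2+\varepsilon_t\big).$$

*Proof.* The training matrix at step $j$ is $C_j^*+\sum_{S\not\ni j}\Delta_S+O(\delta)$. Least squares is a smooth function of this matrix near $C_j^*$, where it returns coefficient $0$ and residual variance $1$. Expanding the normal equations and the residual variance, and then using (1), gives

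$$\theta+(\sigma^2-1)e_j=\Gamma_jy_j+O(\|\Delta\|^2+\varepsilon_t).$$

By (4), $P_jM_SP_j$ is unchanged, and

$$M_S^+e_j=P_jM_S\theta+\big(\theta^TM_S\theta+\sigma^2n_S/n\big)e_j+O(\varepsilon_t).$$

Subtract $M_S^{\rm true}e_j=\mathbb P(S)e_j+O(\delta)$ and use $P_jM_S^*\theta=M_S^*\theta$. This gives (7) up to $O(\|\Delta\|^2+\varepsilon_t)$. Composing the $d$ steps proves the lemma. ∎

### B. Proof of Theorem II.1

We first show that $J$ has spectral radius less than one. By increasing the weights slightly, we may assume that all $w_S>0$, while $q_c\le1/2$ and

$$\vartheta_0:=1152\,\Lambda^3q_rq_c/\lambda<1 .$$

Run the linearized dynamics for $T$ sweeps from an arbitrary $\Delta^0$. Fix $S\neq\emptyset$. For every column $k$, let $x_{S,k}^t$ be the value of $\Delta_Se_k$ just before step $k$ of sweep $t$. For $j\in S$, let $f_j^t=M_S^*\Gamma_jy_j^t$, so that $|f_j^t|\le2w_S|y_j^t|$. Define

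$$E_S=\|\Delta_S^0\|_F^2+2\sum_{t\le T}\sum_{j\in S}|f_j^t|^2 .$$

For a symmetric matrix $H$,

$$\|H\|_F^2=\|P_jHP_j\|_F^2+2|He_j|^2-(e_j^THe_j)^2 .$$

Hence step $j\in S$ increases $\|\Delta_S\|_F^2$ by at most $2|f_j^t|^2-|x_{S,j}^t|^2$. Summing gives

$$\sum_{t\le T}\sum_{j\in S}|x_{S,j}^t|^2\le E_S.\tag{8}$$

The increment of $\Delta_S$ at that step is $e_j(a_j^t)^T+a_j^te_j^T$, where $a_j^t=(I-\frac12e_je_j^T)(f_j^t-x_{S,j}^t)$. Thus $\sum_{t,j}|a_j^t|^2\le4E_S$. For every $k$,

$$x_{S,k}^t-\Delta_S^{t-1}e_k=\sum_{j\in S,\,j<k}(e_k^Ta_j^t)\,e_j+\sum_{j\in S,\,j<k}G_{jk}\,a_j^t .$$

Each sum on the right has $\ell_2$ norm over $k$ at most $\Lambda(\sum_j|a_j^t|^2)^{1/2}$. For the first, use $|\sum_jc_je_j|^2\le\Lambda\sum_jc_j^2$ and $\sum_k(e_k^Ta)^2\le\Lambda|a|^2$. For the second, use the definition of $\Lambda$. Therefore

$$\Big(\sum_{t,k}|x_{S,k}^t-\Delta_S^{t-1}e_k|^2\Big)^{1/2}\le4\Lambda\sqrt{E_S}.\tag{9}$$

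Every principal submatrix of $G$ has eigenvalues at least $\lambda$, so $\sum_{j\in S}e_je_j^T\succeq\lambda(I-P_S)$. Symmetry and (5) give $\|\Delta_S\|_F^2\le2\|\Delta_S(I-P_S)\|_F^2$. Together,

$$\sum_{j\in S}|\Delta_Se_j|^2\ge\frac\lambda2\|\Delta_S\|_F^2 .$$

Combining this with (8) and (9) yields

$$\sum_{t\le T}\|\Delta_S^{t-1}\|_F^2\le50\Lambda^2E_S/\lambda.\tag{10}$$

Since $\sum_k|\Delta_Se_k|^2\le\Lambda\|\Delta_S\|_F^2$, a second use of (9) gives

$$\sum_{t,k}|x_{S,k}^t|^2\le(\sqrt{50}+4)^2\Lambda^3E_S/\lambda\le144\Lambda^3E_S/\lambda .$$

We now close the loop. Put $\mathcal Y_T=\sum_{t\le T}\sum_k|y_k^t|^2$. By the Cauchy–Schwarz inequality, $|y_k^t|^2\le q_r\sum_{S\ne\emptyset}|x_{S,k}^t|^2/w_S$. Also,

$$\sum_{S\neq\emptyset}\frac{E_S}{w_S}\le K\|\Delta^0\|^2+8\sum_{t,j}|y_j^t|^2\sum_{S\ni j}w_S\le K\|\Delta^0\|^2+8q_c\mathcal Y_T .$$

It follows that $\mathcal Y_T\le K\|\Delta^0\|^2+\vartheta_0\mathcal Y_T$. So $\mathcal Y_T$ and all the $E_S$ are bounded in $T$. By (10), $J^t\Delta^0\to0$ for every $\Delta^0$, and the spectral radius is less than one.

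This argument used only $0\preceq M_S^*\preceq w_SI$ and (2). The collections $(M_S^*)_{S\neq\emptyset}$ admitting such weights form a compact set, on which $J$ is continuous. There are finitely many choices of predictor sets. Hence $\|J^t\|\le K(1-2c)^t$, with $K,c$ depending only on $\Sigma$.

Return to the actual algorithm, and use the equivalent norm $|\Delta|_*=\sup_{t\geq0}(1-2c)^{-t}\|J^t\Delta\|$. By Lemma IV.1,

$$|\Delta^t|_*\le(1-c)|\Delta^{t-1}|_*+K\varepsilon_t$$

whenever $|\Delta^{t-1}|_*$ and $\varepsilon_t$ are below a fixed constant. By (6), $\max_{t\le T_n}\varepsilon_t=O_P(\sqrt{(\log T_n)/n})=o_P(1)$. For small $h$, induction shows that the recursion holds for all $t\le T_n$, with probability tending to one. Thus

$$|\Delta^t|_*\le(1-c)^t|\Delta^0|_*+K\sum_{u\le t}(1-c)^{t-u}\varepsilon_u .$$

This gives the uniform bound. For a single $t$, the sum is $O_P(n^{-1/2})$ by the moment bound in (6). ∎

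### C. An escape lemma

The sequence $\sqrt n\,\delta$ is tight. In the remaining proofs we may therefore fix $D$, condition on $\mathcal F_0$, and assume $\delta\le D/\sqrt n$. Then $\mathbb E[\varepsilon_t^2\mid\mathcal F_{t-1}]\le K/n$. The constants appearing in the statements of the theorems will not depend on $D$.

**Lemma IV.2.** *Let $R_t,\nu_t$ be adapted, with $|\nu_t|\le K\varepsilon_t$. Suppose that for every $L$ there is $c_L>0$ such that, for all $t$ and all large $n$,*

$$\mathbb P\big(|R_t|\ge L/\sqrt n,\ |\nu_t|\le1/\sqrt n\ \big|\ \mathcal F_{t-1}\big)\ge c_L.\tag{11}$$

*Fix $a>1$ and $b,\omega>0$. There are $L$ and $k_0$ such that the following has probability at least $1-\omega$, for every $t_0$ and all large $n$. For some $\tau\in(t_0,t_0+k_0]$, we have $|R_\tau|\ge L/\sqrt n$ and*

$$\varepsilon_{\tau+k}+|\nu_{\tau+k-1}|\le b\,a^{k-1}L/\sqrt n\qquad\text{for all }k\ge1 .$$

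*Proof.* Let $\tau$ be the first time after $t_0$ at which the event in (11) occurs. Given $\mathcal F_\tau$, each left side above has second moment at most $K/n$. By Chebyshev's inequality, one of the bounds fails with probability at most $\sum_kK(ba^{k-1}L)^{-2}$. Choose $L$ to make this at most $\omega/2$, and then choose $k_0$ with $(1-c_L)^{k_0}\le\omega/2$. ∎

To verify (11), we use the fact that a normal variable with standard deviation at least $u$ exceeds $x$ in absolute value with probability at least $\mathbb P(N(0,1)\ge x/u)$, whatever its mean.

### D. Proof of Theorem II.2

*Construction.* Take orthonormal vectors $v_1,\dots,v_m,f_1,\dots,f_m$, and define $\phi\in(0,\pi/2)$ by $\tan\phi=s/(8\sqrt m)$. Put

$$u_a=\sqrt{1-\tfrac{m-1}{4m}}\;f_a+\frac1{2\sqrt m}\sum_{b\ne a}v_b,\qquad e_{2a-1}=v_a\cos\phi+u_a\sin\phi,\qquad e_{2a}=v_a .$$

These are unit vectors, and $u_a\perp v_a$. Let $d=2m+1$, and let $e_d$ be a unit vector orthogonal to all the others. Let $G$ be the Gram matrix of $e_1,\dots,e_d$, and take $X\sim N(0,G^{-1})$. Up to an isometry, the $e_j$ are the vectors of Section IV-A.

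The column $Z=X_d$ is independent of the rest and always observed. Each pattern $S_a=\{2a-1,2a\}$ has probability $s/m$, independently of $X$, and all other rows are complete. Regression $2a-1$ uses all the other columns, and regression $2a$ omits only $Z$. These regressions are valid and compatible.

Since $\sqrt m\sin\phi\le1/16$, the absolute row sums of $G$ are at most $3$, so $\Lambda\le3$. For $x,y\in\mathbb R^m$,

$$\Big|\sum_a(x_ae_{2a-1}+y_ae_{2a})\Big|^2\ge\tfrac34\sin^2\!\phi\,|x|^2+|y+Hx|^2,$$

where $H=I\cos\phi+(\mathbf 1\mathbf 1^T-I)\sin\phi/(2\sqrt m)$ has norm at most $33/32$. Since $|x|^2+|y|^2\le3.2|x|^2+2|y+Hx|^2$, we obtain $\lambda\ge\frac15\sin^2\phi\ge q_rq_c/325$.

*An unstable eigenvalue.* Put $z_a=\Delta_{S_a}e_d$. By (5), it lies in the span of $u_a$ and $v_a$. Let $p=s/(m-s)$. Under MCAR, (7) says that step $j\in S_a$ preserves $P_jz_a$ and sets

$$e_j^Tz_a^+=p\sum_{b\ne a}e_j^Tz_b\quad(j\text{ odd}),\qquad e_j^Tz_a^+=0\quad(j\text{ even}).$$

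The $z_a$ thus evolve autonomously. After one sweep they have the form $z_a=\alpha_au_a$. From then on, the two steps in $S_a$ perform the update

$$\alpha_a\leftarrow\alpha_a\cos^2\phi+p\sin\phi\Big(\frac{\cos\phi}{2\sqrt m}+\frac{(m-2)\sin\phi}{4m}\Big)\sum_{b\ne a}\alpha_b .$$

We have $p(m-1)\ge s/2$. If all $\alpha_b\ge1$, the new value is therefore at least $\cos^2\phi+2\sin^2\phi$. So a sweep acts on $\alpha$ by a positive matrix with Perron eigenvalue $\vartheta\ge1+\sin^2\phi$. Composing its positive left eigenvector with one sweep gives a linear functional

$$R(\Delta)=\sum_a\ell_a^Tz_a,\qquad R(J\Delta)=\vartheta R(\Delta),\qquad \ell_m^Tu_m>0 .$$

*Escape.* Let $R_t=R(\Delta^t)$ and $\nu_t=0$. If $\ell_m^Tv_m\ne0$, then, given all earlier draws, the noise of step $2m$ makes $R_t$ normal with standard deviation at least $\sigma/(K\sqrt n)$. Otherwise step $2m$ does not change $R$, and the same statement holds for step $2m-1$. The complete rows alone contribute at least $n/3$ to the whitened RSS, so $\sigma^2\ge1/6$ with conditional probability at least $1/2$. This verifies (11).

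By (6), we may assume that $\varepsilon_t\le n^{-1/2}\log n$ for all $t\le\log^2n$. Let $\tau_1$ be the first time at which $\|\Delta^t\|>n^{-1/3}$. For $t\le\min(\tau_1,\log^2n)$, Lemma IV.1 gives $\Delta^t=J\Delta^{t-1}+O(\varepsilon_t)$, and hence

$$|R_t|\ge\vartheta|R_{t-1}|-K\varepsilon_t .$$

Apply Lemma IV.2 with $t_0=0$, $a=(1+\vartheta)/2$ and $b=(\vartheta-a)/K$. By induction, $|R_{\tau+k}|\ge a^kL/\sqrt n$ throughout this range. Since $\omega$ is arbitrary, $\tau_1\le K\log n$ with probability tending to one.

Split $\Delta=\Delta_++\Delta_-$ according to the eigenvalues of $J$ of modulus greater than one and at most one. Powers of $J$ grow at most polynomially on the second subspace, and $\Delta^0=0$. Thus $\|\Delta_-^{\tau_1}\|\le n^{-1/2}(\log n)^K$.

Choose norms on the two subspaces with $|J\Delta_+|\ge a_+|\Delta_+|$ and $|J\Delta_-|\le a_-|\Delta_-|$, where $1<a_-<a_+$. Put $\psi_t=|\Delta_+^t|-|\Delta_-^t|$, so that $\psi_{\tau_1}\ge n^{-1/3}/K$. While $\|\Delta^{t-1}\|\le h$, with $h$ small, Lemma IV.1 gives

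$$\psi_t\ge\frac{a_++a_-}2\psi_{t-1}+\frac{a_+-a_-}2\big(|\Delta_+^{t-1}|+|\Delta_-^{t-1}|\big)-K\|\Delta^{t-1}\|^2-K\varepsilon_t .$$

The second term dominates the third, and $\varepsilon_t=o(n^{-1/3})$. So $\psi_t$ grows geometrically until $\|\Delta^t\|>h$. This takes at most $K\log n$ further sweeps. ∎

### E. Proof of Theorem II.3

Define $Y,U,V,Z$ for every completed row by inverting (3). Put $F=V-Y$ and $W=U+\varphi V$. By affine equivariance, a sweep has the following form.

- Step 1 regresses $Y$ on $(1,X_2,F,Z)$, using the complete rows and the $A$-rows. It redraws $Y$ in the $B$-rows, keeping $X_2,F,Z$ fixed.
- Step 2 regresses $V$ on $(1,Y,W,Z)$, using the complete rows and the $B$-rows. It redraws $V$ in the $A$-rows, keeping $Y,W,Z$ fixed.
- Step 3 regresses $V$ on $(1,Y,U)$, using the same training data as step 2. It redraws $V$ in the $A$-rows, keeping $Y,U,Z$ fixed.

We write $\langle\cdot,\cdot\rangle_A$ and $\langle\cdot,\cdot\rangle_B$ for averages of products over the rows of one pattern. The subscripts $1$ and $2$ refer to the two training sets. In each training set, the incomplete rows have weight $p$, up to an error of $K\delta$.

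In this subsection the constants in $O(\cdot)$ depend only on $\kappa$, whereas $K$ may also depend on $p$. We write $\mathrm{err}$ for any quantity bounded by $K\varepsilon_t$. A sweep is *regular* if $\varepsilon_t\le n^{-1/4}$. This fails with conditional probability at most $K/\sqrt n$. In a regular sweep, $\mathrm{err}$ is smaller than any fixed power of $p$ once $n$ is large.

*1) A regular sweep from an arbitrary state.* The complete rows ensure that all three predictor Gram matrices are at least $I/2$. Since $\|Y\|_1=O(1)$, the least squares coefficients $\hat\alpha$ and the residual variance in step 1 are $O(1)$. The fitted values also have norm $O(1)$. Hence $H=\hat\alpha_2X_2+\hat\alpha_FF$ satisfies $\|H\|_1=O(1)$, and so $\|H\|_A=O(p^{-1/2})$. The normal equation for $Z$ gives

$$\hat\alpha_Z=-p\langle H,Z\rangle_A+\mathrm{err}.$$

After step 1, the $B$-rows have second moments $O(1)$. The moment matrix $\mathbf C$ of $(1,Y,U,V,Z)$ on the second training set is therefore $I+O(p)$. Moreover,

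$$\zeta:=\langle Y,Z\rangle_2=-p^2\langle H,Z\rangle_A+\mathrm{err}=O(p^{3/2}).\tag{12}$$

The variables $X_2,F,Z$ are observed on this training set. Thus $\langle U,Z\rangle_2=-\zeta+\mathrm{err}$, $\langle V,Z\rangle_2=\zeta+\mathrm{err}$ and $\langle1,Z\rangle_2=\mathrm{err}$.

Let $\beta(\varphi,\mathbf C)$ be the least squares coefficient vector of $V$ on $(1,Y,U+\varphi V)$. It is smooth near $(0,I)$, and $\beta(\varphi,I)=(0,0,\varphi/(1+\varphi^2))$. Hence $\beta(\varphi,\mathbf C)=O(p)$ and

$$\beta(\varphi,\mathbf C)-\beta(0,\mathbf C)=\varphi\{(0,0,1)+O(p)\}.$$

Now add the predictor $Z$. By the partitioned regression formula, its coefficient is $\zeta(1+O(p))+\mathrm{err}$, and the other coefficients change by $O(p^3)=O(\varphi p)$. The draws (1) add only $\mathrm{err}$. Steps 2 and 3 are therefore

$$V\leftarrow a_1+a_2Y+a_3W+\gamma Z+\sigma_2\eta_2,\qquad V\leftarrow b_1+b_2Y+b_3U+\sigma_3\eta_3,\tag{13}$$

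where $a,b=O(p)$, $a-b=\varphi\{(0,0,1)+O(p)\}$, $\gamma=\zeta(1+O(p))+\mathrm{err}$ and $\sigma_2,\sigma_3=1+O(p)$.

Substitute $U=W-\varphi V$ after step 2 and $W=U+\varphi V$ after step 3. In the $A$-rows this gives

$$W_t=\rho W_{t-1}+\mu_1+\mu_2Y-\varphi\gamma'Z+\varphi(\sigma_3\eta_3-\sigma_2'\eta_2),\tag{14}$$

where $(\gamma',\sigma_2')=(1+\varphi b_3)(\gamma,\sigma_2)$ and

$$\rho=(1+\varphi b_3)(1-\varphi a_3)=1-\varphi^2(1+O(p)),\qquad \mu_i=\varphi\{b_i-(1+\varphi b_3)a_i\}=O(\varphi^2p).$$

*2) Ergodicity.* The identity (14) holds in every sweep, although the estimates for its coefficients assume regularity. In every sweep the Gram matrices are bounded below, and the response in step 1 has bounded norm. By (1), the parameters drawn in step 1 have bounded conditional moments of any fixed order when $n$ is large. The same then holds for $\|V\|_2$, and for all the coefficients in (13) and (14). Applying the Cauchy–Schwarz inequality on the irregular event gives $\mathbb E[|\rho|\mid\mathcal F_{t-1}]\le1-\varphi^2/2$. Consequently,

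$$\mathbb E[\|W_t\|_A\mid\mathcal F_{t-1}]\le(1-\varphi^2/2)\|W_{t-1}\|_A+K.\tag{15}$$

Similarly, $\|V_t\|_A+\|Y_t\|_B$ has conditional mean at most $K(1+\|W_{t-1}\|_A)$. For small $c'>0$, the function

$$\Psi=1+\|W\|_A+c'(\|V\|_A+\|Y\|_B)$$

thus satisfies $\mathbb E[\Psi_t\mid\mathcal F_{t-1}]\le(1-\varphi^2/4)\Psi_{t-1}+K$. Its sublevel sets are compact.

A sweep has a positive transition density. This density is jointly lower semicontinuous, being a mixture of continuous densities. So the chain is irreducible and aperiodic, and compact sets are small. Such a chain is geometrically ergodic if it satisfies a geometric drift condition toward a small set [18, Theorem 15.0.1], as this one does.

*3) A bounded region.* Fix a large $K_1=K_1(p,\kappa)$ and a time $T\ge3K_1\log n$. Consider the last $2\lceil K_1\log n\rceil$ sweeps up to $T$. By (15), $\mathbb E\|W_t\|_A\le Kn$ for all $t$. With probability tending to one, uniformly in $T$, all sweeps in this window are regular and $\|W\|_A\le n^2$ at its start. We work on this event.

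Write $W_t=R_tZ+W_t^\perp$, with $\langle W_t^\perp,Z\rangle_A=0$. By (14),

$$R_t=\rho R_{t-1}-\varphi\zeta(1+O(p))+\mathrm{err}.\tag{16}$$

In particular, $|R_t|\le(1-\varphi^2/2)|R_{t-1}|+O(\varphi p^{3/2})$.

Let $Q$ be the component of $\rho W_{t-1}+\mu_1+\mu_2Y$ orthogonal to $Z$. Then $\|Q\|_A\le(1-\varphi^2/2)\|W_{t-1}^\perp\|_A+\varphi^2/2$. Just before each of steps 2 and 3, $Q$ lies in the span of the intercept and the current columns. So $|\langle Q,\eta_i\rangle_A|\le K\varepsilon_t\|Q\|_A$ for $i=2,3$. By convexity of the square,

$$\|W_t^\perp\|_A^2\le\|Q\|_A^2+K\varepsilon_t\|Q\|_A+9\varphi^2\le(1-\varphi^2/3)\|W_{t-1}^\perp\|_A^2+10\varphi^2 .$$

From the middle of the window onward, we therefore have

$$\|W_t^\perp\|_A=O(1),\qquad r_t:=pR_t^2=O(1).$$

*4) A scalar recursion.* Let $\nu_t=\langle\eta_3,Z\rangle_A$ in sweep $t$. Write $\mathrm{err}'$ for any quantity bounded by $K(\varepsilon_t+|\nu_{t-1}|)$. At the end of sweep $t-1$, the $A$-rows satisfy

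$$(1+\varphi b_3)V=b_1+b_2Y+b_3W+\sigma_3\eta_3 .$$

Since $F=V-Y$ and $X_2=Y+W-\varphi V$, it follows that

$$\|F\|_A=O(1),\qquad\|X_2-R_{t-1}Z\|_A=O(1),\tag{17}$$

$$\langle F,Z\rangle_A=O(p)R_{t-1}+\mathrm{err}',\qquad\langle X_2,Z\rangle_A=(1+O(p))R_{t-1}+\mathrm{err}' .$$

Up to errors $O(\sqrt p)$, the intercept and $Z$ decouple from the normal equations of step 1, and the remaining equations are

$$\begin{pmatrix}2+r_{t-1}&-1\\-1&2\end{pmatrix}\begin{pmatrix}\hat\alpha_2\\\hat\alpha_F\end{pmatrix}=\begin{pmatrix}1\\-1\end{pmatrix}.$$

Hence $\hat\alpha_2=(3+2r_{t-1})^{-1}+O(\sqrt p)$, and

$$\langle H,Z\rangle_A=\{(3+2r_{t-1})^{-1}+O(\sqrt p)\}R_{t-1}+\mathrm{err}' .$$

Insert this into (12) and (16), and use $p^2=\kappa\varphi$:

$$R_t=\Big[1+\varphi^2\Big\{\frac{\kappa}{3+2r_{t-1}}-1+O(\sqrt p)\Big\}\Big]R_{t-1}+\mathrm{err}'.\tag{18}$$

*5) The limit.* Put $r_*=(\kappa-3)/2$ and $c=\varphi^2\sqrt p$. Define $R_\pm>0$ by $pR_\pm^2=r_*\pm C_1\sqrt p$. For a large enough $C_1=C_1(\kappa)$, the bracket in (18) is at least $1+2c$ when $|R_{t-1}|\le R_-$, and at most $1-2c$ when $|R_{t-1}|\ge R_+$. It is always $1+O(\varphi^2)$.

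We check (11) for the unconditioned sweep. The coefficients in (14) do not depend on $\eta_2,\eta_3$, because the $A$-rows are not training data for steps 2 and 3. Given these coefficients and the past, $\langle\eta_2,Z\rangle_A$ and $\nu_t$ are independent centered normal variables, with standard deviations of order $n^{-1/2}$. Also $\sigma_2'\ge1/2$ with conditional probability at least $1/2$. First require $|\nu_t|\le1/\sqrt n$, and then use $\eta_2$ in (14). This gives (11).

Apply Lemma IV.2 from the middle of the window, with $a=1+c$ and $b=c/K$. Put

$$l_k=\min\{(1+c)^kL/\sqrt n,\ (1-p)R_-\}.$$

By the lemma and regularity, the additive error in (18) at time $\tau+k$ is at most $c\,l_{k-1}$. We claim that $|R_{\tau+k}|\ge l_k$ throughout the window, and argue by induction. If $|R_{\tau+k-1}|\le R_-$, the next absolute value is at least $(1+c)l_{k-1}\ge l_k$. Otherwise it is at least $(1-O(\varphi^2))R_-\ge(1-p)R_-$.

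In the other direction, $|R_t|$ shrinks by a factor $1-c$ while it exceeds $R_+$. From below $R_+$, it cannot pass $(1+p)R_+$ in one sweep. For $K_1$ large enough, we conclude that

$$(1-p)R_-\le|R_T|\le(1+p)R_+,\qquad\text{and so}\qquad r_T=r_*+O(\sqrt p).$$

Outside the $A$-rows, $X_2$ is observed, with mean $o(1)$ and second moment $2+o(1)$. By (17), applied at the end of sweep $T$, the $A$-rows contribute $r_T+O(\sqrt p)$ to the overall second moment and $O(\sqrt p)$ to the mean. Therefore

$$v_T=2+r_*+O(\sqrt p)=\frac{\kappa+1}2+O(\sqrt p).$$

The failure probability is at most $\omega+o(1)$, uniformly in $T$, and $\omega$ is arbitrary. Finally, let $T\to\infty$ with the data fixed. Ergodicity transfers the same bound to the stationary distribution. ∎

## V. SUMMARY

We determined how much missing data linear chained equations can tolerate when the predictors are selected correctly. For bounded $\Lambda$, the worst-case threshold for remaining near the truth is $q_rq_c\asymp\lambda$, with constants that do not depend on the dimension. We also showed that the stationary imputations can be wrong by an arbitrary factor, although the regressions are correct and compatible and the data are MCAR. The cause is that two strongly correlated columns, missing together, are imputed from different predictors.

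Some questions remain. Theorem II.1 assumes a good start and a subexponential number of sweeps, and it would be useful to know when the stationary distribution itself is consistent. We have not optimized the power of $\Lambda$ in (2). The threshold is free of the dimension but the error bound is not, so a version in which $d$ grows with $n$ would also be of interest.
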